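# The Maximum SOS Rank of Biquadratic Polynomials with a Fixed Number of Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilbert's theorem on ternary quartics implies that three squares suffice for every positive semi-definite $2\times2$ biquadratic polynomial. Cui, Qi and Xu, who made this observation, also showed that $mn$ squares suffice for every $m\times n$ biquadratic polynomial that is a sum of squares (SOS). Let $\mathrm{BSR}(m,n)$ be the largest number of squares needed. Its growth rate in $m$ has been determined for $n\le4$. We prove that
$$\lim_{m\to\infty}\frac{\mathrm{BSR}(m,n)}{m}=\sqrt{\frac{n(n+1)}2-2}\qquad\text{for every } n\ge250 .$$
The upper bound holds for all $n\ge4$, with error $O(n\log m)$, and improves the leading coefficient of the Barvinok–Pataki bound. The lower bound is attained asymptotically by polynomials with a unique Gram matrix.

## 1 Introduction

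In 1888, Hilbert [10] proved that a positive semi-definite (PSD) ternary quartic is a sum of three squares, and that a PSD quartic in four variables need not be a sum of squares (SOS). Biquadratic polynomials
$$F(\mathbf x,\mathbf y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_iy_jx_ky_l$$
show a similar division. Calderón [5] proved that PSD implies SOS when $n=2$, and Choi [6] found a $3\times3$ counterexample. We call $m$ the number of rows and $n$ the number of columns. The *SOS rank* $\mathrm{sos}(F)$ is the least number of bilinear forms whose squares add up to $F$. Its maximum over all $m\times n$ SOS biquadratic polynomials is $\mathrm{BSR}(m,n)$.

Cui, Qi and Xu [8] deduced from Hilbert's theorem that three squares suffice in the $2\times2$ case. They proved $\mathrm{BSR}(m,n)\le mn$ and asked for the true maximum. The following is known for few columns.

- $\mathrm{BSR}(m,2)=m+1$, by Blekherman, Plaumann, Sinn and Vinzant [3].
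- $\mathrm{BSR}(m,3)=2m$ for $m\ge4$, by Blekherman, Dunbar and Zhou [2].
- $\mathrm{BSR}(m,4)=8m/3+O(\log\log m)$ and $\mathrm{BSR}(5,5)=17$, by Xu and Qi [17, 18].
- $\mathrm{BSR}(m,5)\le m+\mathrm{BSR}(m,4)$, see [13].

For general fixed $n$, dimension counts [2, Theorem 1.3 and its proof] give
$$\Big(n-\sqrt{n(n-1)/2}\Big)m-o(m)\le \mathrm{BSR}(m,n)\le\sqrt{n(n+1)/2}\;m+o(m).\tag{1}$$
The upper estimate is the bound of Barvinok [1] and Pataki [12].

We show that neither side of (1) is sharp for large $n$, and we find the exact coefficient. It is
$$\sigma=\sigma_n=\sqrt{n(n+1)/2-2}.$$
The term $-2$ comes from the group $GL_m$. A suitable functional that vanishes on $F$ can be moved in about $m^2$ directions by changing the $x$-variables, and each direction removes one constraint from the Barvinok–Pataki count.

Section 2 states the main theorem and collects facts about Gram tensors. Section 3 proves the upper bound. Its use of dual slacks, unused rows and mixed blocks of a Schur complement is adapted from the four-column work of Xu and Qi [17].

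Section 4 proves the lower bound. As in [4, 15], we look for faces of the SOS cone that carry no quadratic relation. Those papers obtain such faces by prescribing real zeros, whereas ours are built recursively along a flag of column spaces. The estimates borrow ideas from general representations of quivers [7, 14, 16] and from Green's restriction to generic hyperplanes [9]. We prove the statements we need directly. Section 5 lists what remains open.

## 2 Biquadratic Polynomials and Gram Tensors

Our main result is as follows.

**Theorem 2.1.**

(i) *For $n\ge4$ and $m\ge1$,*
$$\mathrm{BSR}(m,n)\le\sigma_nm+n(2+5\ln m).$$

(ii) *Let $n\ge250$ and $\varepsilon>0$. For all large $m$, some $m\times n$ SOS biquadratic polynomial has exactly one PSD Gram matrix, and this matrix has rank at least $(\sigma_n-\varepsilon)m$.*

*Consequently $\mathrm{BSR}(m,n)/m\to\sigma_n$ as $m\to\infty$, for every $n\ge250$.*

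Let $A$ and $B$ be the spaces of linear forms in $\mathbf x$ and $\mathbf y$, and put $V=A\otimes B$. Let $\mu:S^2V\to S^2A\otimes S^2B$ be multiplication. Its kernel is $\Lambda^2A\otimes\Lambda^2B$. For a subspace $L\subset V$ write
$$I(L)=\ker\mu\cap S^2L.$$

A *Gram tensor* of $F$ is a PSD tensor $G\in S^2V$ with $\mu(G)=F$. The least rank of a Gram tensor is $\mathrm{sos}(F)$. The trace of $G$ is the sum of the coefficients of the monomials $x_i^2y_j^2$ in $F$. Hence the Gram tensors of $F$ form a compact set, and each set $\{F:\mathrm{sos}(F)\le t\}$ is closed. We write $\Sigma$ for the SOS cone.

We use the following standard fact twice.

**(M)** If $M$ has maximal rank in a linear space of maps, then every member of that space sends $\ker M$ into $\operatorname{im}M$.

Call $L\subset V$ a *face* if, whenever one Gram tensor of a polynomial has range in $L$, all its Gram tensors do. The following properties are immediate.

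- The zero space is a face, and intersections of faces are faces.
- The preimage of a face under a tensor product of linear maps on $A$ and $B$ is a face. In particular, a direct sum of faces on disjoint sets of rows is a face.
- If $L$ is a face and $I(L)=0$, then every subspace of $L$ is a face, and a PSD tensor with range $L$ is the only Gram tensor of its polynomial.

**Lemma 2.2.** *A face $L$ with $\dim I(L)=k$ contains a face $L'$ of codimension at most $5\sqrt k$ with $I(L')=0$.*

*Proof.* Assume $k\ge1$. We first find $Z\subset L^*$ with $\dim Z\le3\sqrt k$ and $I(Z^\perp)=0$.

Regard relations as maps $L^*\to L$, and choose $v\in L^*$ maximizing $d=\dim I(L)v$. Passing to $v^\perp$ lowers the dimension of the relation space by $d$. If $d\ge\sqrt k$, repeat on $v^\perp$; this can happen at most $\sqrt k$ times. If $d<\sqrt k$, then by (M) all remaining relations have range in the $d$-dimensional space $I(L)v$, and $d$ more functionals remove them. This gives $Z$.

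The trace is a positive definite form $Y_0$ on $L$ that annihilates $I(L)$. Take a small PSD form $P$ with range $Z$, so that $Y_0-P\succeq0$. Consider the PSD forms on $L$ that agree with $Y_0-P$ on $I(L)$. An extreme point $Y$ of this set has rank $t$ with $\binom{t+1}2\le k$, since otherwise it could be perturbed in both directions within its range.

The form $Y+P$ is PSD and annihilates $I(L)$, so $L'=\ker(Y+P)$ is a face. It lies in $Z^\perp$ and has codimension at most $3\sqrt k+\sqrt{2k}$. ∎

## 3 An Upper Bound for SOS Biquadratic Polynomials

In this section $n\ge4$. Call a linear functional $\ell$ on biquadratic polynomials *positive* if $\ell(f^2)\ge0$ for all $f\in V$, and put $\ker\ell=\{f:\ell(f^2)=0\}$.

Write $\ell(a,a')$ for the functional $bb'\mapsto\ell(aa'bb')$ on $S^2B$. A row $a\in A$ is *idle* if $\ell(a,\cdot)=0$, or equivalently if $a\otimes B\subset\ker\ell$. The *width* of $\ell$ is the codimension of the space of idle rows.

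For $0\le s\le k$, let $P(k,s)$ be the largest SOS rank of a $k\times n$ SOS polynomial annihilated by a positive functional of width at least $s$. Put $P(0,0)=0$.

We say that $F$ has a *block of $p$ rows and rank $t$* if $A=A'\oplus A''$ with $\dim A'=p$ and
$$F=\sum_{i=1}^t(f_i+h_i)^2+S,\tag{2}$$
where the $f_i\in A'\otimes B$ are independent, $h_i\in A''\otimes B$, and $S$ is a sum of squares from $A''\otimes B$. Suppose the range of a Gram tensor has $t$-dimensional image in $(A/A'')\otimes B$. Then an orthogonal change of the summands gives (2).

The first lemma uses a block to produce a wide functional on the remaining rows.

**Lemma 3.1.** *Suppose $F$ has a block of $p$ rows and rank at most $\sigma p+n$, and put $k=m-p$. Then*
$$\mathrm{sos}(F)\le\sigma p+n+P\big(k,\min\{k,\lceil5p/4\rceil\}\big).$$

*Proof.* Assume $k>0$. By closedness we may add small squares to $F$. We may therefore assume that $\sigma p\le t\le\sigma p+n$ in (2) and that $S$ is interior to its SOS cone.

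Let $W$ be the space of tuples $(b_i)\in B^t$ with $\sum b_if_i=0$. Then
$$\dim W\ge nt-p\tbinom{n+1}2\ge n\Big(\sigma-\frac{n+1}2\Big)p\ge\frac{5p}4 .$$
For the last step, note that $\sigma-\frac{n+1}2=\frac{n^2-9}{4\sigma+2n+2}$. This exceeds $0.32$ when $n=4$ and is at least $1/2$ when $n\ge5$.

An element $d\in A''\otimes W$ is a tuple $(d_i)$ in $A''\otimes B$ with $\sum f_id_i=0$. Thus
$$F=\sum(f_i+h_i+d_i)^2+S_d,\qquad S_d=S-\sum(2h_id_i+d_i^2).$$
The set of $d$ for which $S_d$ is SOS is compact and convex, and $d=0$ is strictly feasible.

Choose a functional $c$ on $A''\otimes W$ whose rank as a bilinear form is $\min\{k,\dim W\}$. Let $d^*$ maximize $c$ on this set. Lagrange duality gives a positive functional $\ell$ on the rows $A''$ with $\ell(S_{d^*})=0$ and
$$c(d)=2\sum\ell\big((h_i+d_i^*)d_i\big)\quad\text{for all }d.$$
If $a$ is idle for $\ell$, then $c(a\otimes W)=0$. So the width of $\ell$ is at least the rank of $c$. The bound follows from $\mathrm{sos}(F)\le t+\mathrm{sos}(S_{d^*})$. ∎

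We next turn a wide functional into a new block. Let $\ell$ be positive, and let $C$ be a complement of its idle rows. The formula $\ell(a,a')(\sum y_j^2)$ defines an inner product on $C$. The forms $\ell(a,a')(q)$, $q\in S^2B$, then become symmetric operators on $C$.

Under these operators $C$ is an orthogonal sum of irreducible subspaces. This is the same as a splitting of $\ell$ into indecomposable summands on disjoint rows. Call $\ell$ *multiplicity-free* if the irreducible summands are pairwise non-isomorphic.

**Lemma 3.2.** *Let $F\in\Sigma$ be annihilated by a positive functional of width $s$. Then $F$ is a limit of polynomials, each having a Gram tensor with range $\ker\ell'$ for some multiplicity-free positive functional $\ell'$ of width $s$.*

*Proof.* Split the given functional into indecomposable summands $\ell_i$ on spaces $C_i$.

We claim that the polynomial $D_i(b)=\det\big(\ell_i(\cdot,\cdot)(b^2)\big)$ is nonzero; compare [11] and [17, Lemma 4.3]. Write $\ell_i(aa'bb')=\langle M_ba,M_{b'}a'\rangle$, and choose $b$ so that $M_b$ has maximal rank. If $M_ba=0$, then $M_{b'}a\in\operatorname{im}M_b$ by (M). On the other hand,
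$$\langle M_{b'}a,M_ba'\rangle=\langle M_ba,M_{b'}a'\rangle=0\quad\text{for all }a'.$$
Hence $M_{b'}a=0$ for all $b'$, and $a=0$. This proves the claim.

Isomorphic summands have proportional polynomials $D_i$. A nonzero form of positive degree in at least two variables cannot be proportional to all its $GL(B)$-translates. So, after composing the $\ell_i$ with generic elements of $GL(B)$ close to the identity, the $D_i$ become pairwise non-proportional. The summands remain indecomposable, and their sum $\ell'$ is multiplicity-free.

The space $\ker\ell'$ is the image of the original kernel under an automorphism of $V$ close to the identity. Apply this automorphism to a Gram tensor of $F$, and add a small PSD tensor with range $\ker\ell'$. ∎

**Lemma 3.3.** *Let $\ell$ be positive and multiplicity-free, of width $s\ge1$. If $F$ has a Gram tensor with range $\ker\ell$, then $F$ has a block of $p\ge s$ rows and rank at most $\sigma p+n$.*

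*Proof.* **Step 1: removing relations.** We construct decreasing pairs $(L,R)$ with $R\otimes B\subset L\subset V$, such that $F$ has a Gram tensor with range in $L$.

Start with $L=\ker\ell$ and $R=R_1$, the space of idle rows. Choose a complement $A_1$ of $R_1$, and put $z_a=\ell(a,\cdot)$ for $a\in A_1$. This is a functional on $A\otimes S^2B$ that vanishes on the product space $B\cdot L$.

Let $U=L/(R\otimes B)$ and suppose $I(U)\ne0$. A choice of complement of $R$ splits $L=U\oplus(R\otimes B)$, so that $I(U)\subset I(L)$. Let $I_0$ consist of the elements of $I(L)$ with zero image in $S^2U$.

Take a functional on $S^2U$ that is nonzero on $I(U)$. Among the Gram tensors of $F$ with range in $L$, let $G$ maximize this functional. Then $G+I_0$ contains no tensor that is positive definite on $L$, since such a tensor could be improved along $I(U)$. By separation, there is a nonzero PSD form $Y$ on $L$ that annihilates $I_0$ and $G$. Put
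$$L^+=\ker Y,\qquad R^+=\{a\in R:a\otimes B\subset L^+\},$$
and choose a complement $A_j$ of $R^+$ in $R$, where $j$ is the number of the current stage. The range of $G$ lies in $L^+$.

If $a\in R$ and $\sum b_if_i=0$ with $f_i\in L$, then $\sum(ab_i)\cdot f_i\in I_0$. Hence there are functionals $z_a$ on $A\otimes S^2B$, linear in $a\in A_j$, with
$$z_a(bf)=Y(ab,f)\qquad(b\in B,\ f\in L).$$
They vanish on $B\cdot L^+$, and in particular on $R^+\otimes S^2B$. On $A_j\times A_j$ they define a positive functional without idle rows.

Replace $(L,R)$ by $(L^+,R^+)$ and repeat. Since $\dim L$ drops at each stage, we end with $I(U)=0$. Identify $A/R$ with $\bar A=\bigoplus A_j$, and put $p=\dim\bar A\ge s$. The polynomial $F$ has a block of $p$ rows and rank at most $t=\dim U$.

**Step 2: functionals that vanish on products.** Write $z(a,a')\in(S^2B)^*$ for $z_a(a'\otimes\cdot)$. Split each $A_j$ into irreducible summands, and list them in order of stages as $C_1,\dots,C_e$. Then $z(C_i,C_k)=0$ for $k>i$, and $z$ restricts on $C_i$ to a positive functional $\ell_i$ without idle rows. Put $E_i=\bigoplus_{k>i}C_k$. Triangularity gives
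$$z(a,E_i)=0\iff a\in C_1\oplus\dots\oplus C_i.\tag{3}$$

For $X\in\operatorname{End}\bar A$, the formula $z(Xa,a')+z(Xa',a)$ defines a functional on $S^2\bar A\otimes S^2B$. It vanishes on $\mu(S^2U)$, because every $z_a$ vanishes on $B\cdot U$. Let $H$ be the space of those $X$ for which this functional is zero. We claim that $\dim H\le4p$.

Suppose $X\in H$ vanishes on $E_i$. By (3), its image lies in $C_1\oplus\dots\oplus C_i$. Let $\psi:\bar A\to C_i$ be its $i$-th component. Then
$$z(Xa,a')=-\ell_i(a,\psi a')\qquad(a\in C_i,\ a'\in\bar A).\tag{4}$$
The left side, as a functional of the second argument, vanishes on $B\cdot U$. Hence $(\psi\otimes1)U\subset\ker\ell_i$, and the pullback of $\ell_i$ to $A$ is a positive functional that annihilates $F$.

Since $F$ has a Gram tensor whose range contains $R_1\otimes B$, it follows that $\psi$ kills $A_2\oplus A_3\oplus\cdots$. By (3) and (4), $\varphi=X|_{C_i}$ takes values in $A_1$.

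Evaluating (4) at $\sum y_j^2$ shows that $\psi|_{A_1}=-\varphi^{\top}$. Then (4) says that $\varphi$ intertwines the operators of $\ell_i$ with those of $\ell$. Since $C_i$ is irreducible and $\ell$ is multiplicity-free, Schur's lemma bounds the real dimension of the space of such $\varphi$ by four. Filtering $H$ by the conditions $X(E_i)=0$ gives $\dim H\le4e\le4p$.

**Step 3: counting.** The map $\mu$ is injective on $S^2U$, and its image has codimension at least $p^2-4p$. Therefore
$$t(t+1)\le(\sigma^2+2)p(p+1)-2p^2+8p=\sigma^2p^2+(\sigma^2+10)p.$$
Since $2\sigma n\ge\sigma^2+10$, we get $t\le\sigma p+n$. ∎

**Proof of Theorem 2.1(i).** The three lemmas and closedness give, for $1\le s\le k$,
$$P(k,s)\le\max_{s\le p\le k}\Big[\sigma p+n+P\big(k-p,\min\{k-p,\lceil5p/4\rceil\}\big)\Big].$$
Every SOS polynomial has a block of $p_0=1$ row and rank at most $n$. Apply Lemma 3.1 to this block and then iterate the inequality above.

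This produces integers $p_0,p_1,\dots$ with sum $m$. Each of them, except possibly the last, satisfies $p_j\ge(5/4)^j$. So there are at most $2+\log_{5/4}m\le2+5\ln m$ of them, and each contributes at most $\sigma p_j+n$ squares. ∎

## 4 Biquadratic Polynomials of Large SOS Rank

Let $n\ge250$, so that $0.707n<\sigma<0.709n$. Fix a rational number $\rho$ with $n-\sigma<\rho<0.293n$, and put $r=n-\rho<\sigma$. We construct faces without relations and of dimension close to $rm$.

Until Section 4.5 all vector spaces are complex. An object chosen *generically* avoids every proper subvariety defined over a finitely generated field of definition of the objects chosen before it.

### 4.1 The Construction

Put
$$h=\lfloor\rho\rfloor-8,\qquad l_4=3h-1,\qquad\theta_j=\frac{j-1}2+\frac1j.$$
Then $0.761n<l_4<n$. Define
$$\rho_j=\theta_j\quad(1\le j\le6),\qquad\rho_j=\frac{j+2}3\quad(6\le j<l_4),\qquad\rho_{l_4}=\rho,$$
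and put $\delta_j=\rho_j-\rho_{j-1}\ge0$. Note that $\rho_1=1$, that $\rho_{l_4-1}=h$, and that $\rho_j\le j$ for all $j$. For $j<l_4$ we also have $\rho_j\le\theta_j$.

Choose sizes $g=(g_2,\dots,g_{l_4})$ such that every $g_j\delta_j$ is an integer, and put $m_l=g_2\cdots g_l$, with $m_1=1$. For $N\subset B$ of codimension $l$, we define a family $\mathcal F_l(N)$ of subspaces $U\subset A\otimes B$ with $\dim A=m_l$.

- For $l=1$, take $U=A\otimes N$.
- For $l>1$, choose $g_l$ subspaces $N^{(i)}\supset N$ of codimension $l-1$, and members $U_i\in\mathcal F_{l-1}(N^{(i)})$. Form $Y=\bigoplus U_i$ on disjoint sets of rows. Then take any $U$ with $A\otimes N\subset U\subset Y$ and $\dim Y/U=\delta_lm_l$.

Each member has codimension $\rho_lm_l$ in $A\otimes B$. The construction depends only on $B/N$, and makes sense for any column space of dimension at least $l$. Let $\mathcal F_l$ be the union of the $\mathcal F_l(N)$. These families are parametrized by towers of Grassmann bundles. Their parameter spaces are therefore irreducible, with Zariski dense real points.

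**Lemma 4.1.** *For generic $U\in\mathcal F_l$ and generic $D\subset B$ of dimension $\nu$,*
$$\dim U\cap(A\otimes D)=(\nu-\rho_l)_+\,m_l.$$

*Proof.* This is clear for $l=1$. By induction, $Y\cap(A\otimes D)$ has dimension $(\nu-\rho_{l-1})_+m_l$. Each generic equation vanishing on $A\otimes N$ lowers this dimension by one, until only $A\otimes(N\cap D)$ remains. That space has dimension $(\nu-l)_+m_l$, and $\rho_l\le l$. ∎

Relations between two sets of rows are described as follows. For $U\subset A\otimes B$ put
$$W(U)=(A\otimes\Lambda^2B)\cap(U\otimes B).$$
For a second row space $A'$ and a subspace $W\subset A'\otimes\Lambda^2B$, put
$$K(U;W)=(A\otimes W)\cap(W(U)\otimes A').$$
Thus $\kappa\in A\otimes W$, viewed in $(A\otimes B)\otimes(A'\otimes B)$, lies in $K(U;W)$ exactly when $\lambda(\kappa)=0$ for all $\lambda\in U^\perp$. The kernel of the multiplication map $U\otimes U'\to A\otimes A'\otimes S^2B$ is
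$$K(U,U')=K(U;W(U')).$$
For a direct sum on disjoint sets of rows,
$$I\Big(\bigoplus U_i\Big)=\bigoplus I(U_i)\oplus\bigoplus_{i<j}K(U_i,U_j).\tag{5}$$

If $g_j$ divides $g_j'$ for all $j$, then a direct sum of copies of a member with sizes $g$ is, after reordering rows, a member with sizes $g'$. This follows by induction on $l$. Semicontinuity now gives the following principle.

**(D)** Suppose two members of $\mathcal F_l$, with $m$ and $m'$ rows and possibly different sizes, satisfy $\dim K(U,U')\le\varepsilon mm'$. Then for all sufficiently divisible $g$, a generic pair in $\mathcal F_l$ satisfies $\dim K(U,U')\le\varepsilon m_l^2$.

For $W\subset A'\otimes\Lambda^2B$, let $T(N,W)\subset A'\otimes B$ be the span of the contractions of $W$ by functionals in $N^\perp$. Define
$$k_l(N,W)=\min_{U\in\mathcal F_l(N)}\frac{\dim K(U;W)}{m_l}.$$
In particular $k_1(N,W)=\dim W\cap(A'\otimes\Lambda^2N)$.

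**Lemma 4.2.** *There is a constant $C$, depending only on $\dim A'$ and $\dim B$, such that for $l>1$,*
$$k_l(N,W)\le\max_{\widetilde W\subset W}\Big[\min_{N'\supset N}k_{l-1}(N',\widetilde W)-\delta_l\dim T(N,\widetilde W)\Big]+\frac C{g_l}.$$

*Proof.* Put $d=\dim(A'\otimes\Lambda^2B)$. Every Grassmannian of this space has dimension at most $d^2$.

Choose the pairs $(N^{(i)},U_i)$ generically. For a fixed $\widetilde W$, the pairs at which $\dim K(U_i;\widetilde W)$ exceeds its minimum form a proper subvariety. Hence the tuples of $d^2+1$ pairs that are all exceptional for some common $\widetilde W$ form a constructible set of positive codimension. It follows that, simultaneously for all $\widetilde W$,
$$\dim K(Y;\widetilde W)\le m_l\min_{N'\supset N}k_{l-1}(N',\widetilde W)+d^3m_l/g_l.\tag{6}$$

Put $\Lambda=A^*\otimes N^\perp$ and $s=\delta_lm_l$. Let $U\subset Y$ be cut out by a generic $\lambda\in\Lambda^s$. Then $K(U;W)$ is the kernel of the contraction map
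$$\Phi_\lambda:K(Y;W)\to(A'\otimes B)^s.$$
Let $\widetilde W$ be the smallest subspace with $K(U;W)\subset A\otimes\widetilde W$, and put $T=T(N,\widetilde W)$. Then $T$ is spanned by the contractions of $K(U;W)$ by $\Lambda$. Moreover $\Phi_\lambda$ maps $K(Y;\widetilde W)$ into $T^s$, with the same kernel. Let $J\subset T^s$ be the image of this restriction.

On a dense open set, $\lambda\mapsto\widetilde W$ is a morphism of constant rank to a Grassmannian. Its fibre through $\lambda$ is smooth, with tangent space $\Theta\subset\Lambda^s$ of codimension at most $d^2$. Along this fibre, the restriction of $\Phi_\lambda$ to $K(Y;\widetilde W)$ has constant rank. Differentiating gives
$$\Phi_\tau(\kappa)\in J\qquad(\tau\in\Theta,\ \kappa\in K(U;W)).$$

Choose $\kappa_1,\dots,\kappa_e\in K(U;W)$, with $e\le\dim T$, whose contractions by $\Lambda$ span $T$. The map $(\tau_j)\mapsto\sum\Phi_{\tau_j}(\kappa_j)$ sends $(\Lambda^s)^e$ onto $T^s$, and sends $\Theta^e$ into $J$. So $J$ has codimension at most $ed^2$ in $T^s$. Therefore
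$$\dim K(U;W)\le\dim K(Y;\widetilde W)-s\dim T+d^2\dim T.$$
Combine this with (6), using $m_l\ge g_l$. ∎

Iterating the lemma reduces our estimates to inequalities between numbers.

**Lemma 4.3.** *Fix $A'$ of dimension $m'$, a subspace $W\subset A'\otimes\Lambda^2B$, and $\varepsilon>0$. Let all $g_j$ be large. Then there are chains*
$$N_l\subset\dots\subset N_1,\qquad W\supset W_l\supset\dots\supset W_2=W_1,$$
*with $\operatorname{codim}N_j=j$ and each $N_j$ generic in the order of choice $N_l,W_l,N_{l-1},W_{l-1},\dots$, having the following properties. Put $T_j=T(N_j,W_j)$ and*
$$w_j=\frac{\dim W_j\cap(A'\otimes\Lambda^2N_j)}{m'},\qquad u_j=\frac{\dim T_j\cap(A'\otimes N_j)}{m'},\qquad c_j=\frac{\dim T_j}{m'}.$$
*Then*
$$\frac{k_l(N_l,W)}{m'}\le\Pi+\varepsilon,\qquad\text{where }\ \Pi=w_1-\sum_{j=2}^l\delta_jc_j,\tag{7}$$
$$0\le u_j\le c_j,\qquad c_{j-1}\le c_j,\qquad w_{j-1}\le w_j+u_j,\tag{8}$$
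$$\frac{u_i}i\le\frac{u_j}j+\sum_{k=i+1}^j\frac{c_k}{k(k-1)}\qquad(i\le j).\tag{9}$$

*Proof.* At each level take a maximizer $W_j$ in Lemma 4.2, and then a generic $N_{j-1}\supset N_j$. This gives (7). Clearly $T_{j-1}\subset T_j$.

Contract by a functional that vanishes on $N_j$ but not on $N_{j-1}$. This sends $W_j\cap(A'\otimes\Lambda^2N_{j-1})$ into $T_j\cap(A'\otimes N_j)$, with kernel $W_j\cap(A'\otimes\Lambda^2N_j)$. Thus (8) holds.

For fixed $T$ and $N$, let $\phi(i)$ be the dimension of $T\cap(A'\otimes D)$ for generic $D\supset N$ with $\dim D/N=i$. This is also its least value over all such $D$. The function $\phi$ is convex. Indeed, take two generic choices $D,D'$ whose intersection and sum are generic of the two adjacent dimensions. The dimension formula then gives $2\phi(i)\le\phi(i-1)+\phi(i+1)$.

Applying this to $T_j$ and $N_j$ yields $u_{j-1}\le u_j+(c_j-u_j)/j$. Divide by $j-1$ and sum to obtain (9). ∎

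We now apply Lemma 4.3 in three cases.

### 4.2 Case I: Relations Within a Subspace of Columns

**Lemma 4.4.** *Let $1\le\nu\le l$, $\nu<l_4$ and $\varepsilon>0$, and let all $g_j$ be large. For generic $U\in\mathcal F_l$ and generic $D\subset B$ of dimension $\nu$,*
$$\dim W(U)\cap(A\otimes\Lambda^2D)\le\big(\nu(\theta_\nu-\rho_l)_++\varepsilon\big)m_l.$$

*Proof.* Apply Lemma 4.3 with $A'=\mathbb C$ and $W=\Lambda^2D$. Here $T_j\subset D$ and $N_\nu\cap D=0$. So $c_j\le\nu$ and $u_\nu=w_\nu=0$. By (8) and (9),
$$w_1\le\sum_{i=2}^\nu u_i\le\sum_{k=2}^\nu\frac{\binom k2-1}{k(k-1)}\,c_k=\sum_{k=2}^\nu(\theta_k-\theta_{k-1})c_k.$$
Thus $\Pi$ is bounded by a linear combination of $c_2,\dots,c_l$.

If $1\le j\le\nu$, the coefficients with index greater than $j$ add up to $\theta_\nu-\theta_j-\rho_l+\rho_j\le\theta_\nu-\rho_l$. If $j>\nu$, they add up to at most zero. Since the $c_k$ are nondecreasing and lie in $[0,\nu]$, summation by parts gives $\Pi\le\nu(\theta_\nu-\rho_l)_+$. The claim follows from (7) and semicontinuity. ∎

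### 4.3 Case II: Two Members at an Intermediate Level

**Lemma 4.5.** *Let $2\le l\le l_4$ and $\varepsilon>0$, and take a column space of dimension $l$. For sufficiently divisible $g$, a generic pair $U,U'\in\mathcal F_{l-1}$ satisfies $\dim K(U,U')\le\varepsilon m_{l-1}^2$.*

*Proof.* Put $\nu=l-1$ if $l\le7$, and $\nu=\lceil(2l-1)/3\rceil$ otherwise. In both cases
$$\nu\le l-1,\qquad\theta_\nu\le\rho_{l-1},\qquad l-\nu\le\rho_{l-1}.$$
Fix a generic $U'$ satisfying Lemma 4.4, and apply Lemma 4.3 at level $l-1$ to $W=W(U')$. Since $\dim N_{l-\nu}=\nu$, we have $w_{l-\nu}\le\varepsilon$. By (8),
$$\Pi\le\varepsilon+\sum_{k=2}^{l-\nu}c_k-\sum_{k=2}^{l-1}\delta_kc_k.$$
The coefficients with index greater than $j$ add up to $(l-\nu-j)_+-\rho_{l-1}+\rho_j$. This is at most zero, because $\rho_j\le j$ and $l-\nu\le\rho_{l-1}$.

Summation by parts gives $\Pi\le\varepsilon$. Now use (7) and (D), and rename $\varepsilon$. ∎

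### 4.4 Case III: Two Members at the Last Level

This is the estimate in which $\sigma$ appears.

**Lemma 4.6.** *Let $\dim B=n$ and $\varepsilon>0$. For sufficiently divisible $g$, a generic pair $U,U'\in\mathcal F_{l_4}$ satisfies $\dim K(U,U')\le\varepsilon m_{l_4}^2$.*

*Proof.* Let $\nu$ be the largest integer with $\theta_\nu\le\rho$. Then $2\rho-1<\nu<2\rho+1$. Put
$$l_1=n-\nu,\qquad l_3=n-h,\qquad l_2=l_3-16,\qquad\delta=\rho-h,\qquad s=16-\delta.$$
Then $8\le\delta<9$, $7<s\le8$ and $r=l_2+s$. From $0.291n<\rho<0.293n$ and $n\ge250$ we get
$$0.41n<l_1<0.422n,\qquad0.675n<l_2<l_3<0.745n<l_4.\tag{10}$$
In particular $\nu+1<l_4$.

Fix a generic $U'\in\mathcal F_{l_4}$, with $m'$ rows, that satisfies Lemma 4.4 for $\nu$ and $\nu+1$. Let $Y'\supset U'$ and $N'$ be the data of the last step in its construction. Apply Lemma 4.3 at level $l_4$ to $W=W(U')$. Then $T_j\subset U'$, so
$$\xi=c_{l_3}/r\in[0,1].$$
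By (7) and (D), it suffices to prove $\Pi\le\varepsilon$.

**Step 1: a strict improvement over proportional intersection.** We claim that
$$u_{l_2}\le s\xi-\frac{3l_2}{r+3}\,\xi(1-\xi).\tag{11}$$

Lemma 4.1, applied to the summands of $Y'$, gives $Y'\cap(A'\otimes N_{l_3})=0$. Since $Y'$ has codimension $hm'$, projection identifies
$$Y'\cap(A'\otimes N_{l_2})\cong A'\otimes(N_{l_2}/N_{l_3})\cong(A')^{16},$$
where we use a basis depending only on the flag. Also $N_{l_2}\cap N'=0$. Hence the equations of $U'$ in $Y'$ restrict to a generic linear map $M:(A')^{16}\to\mathbb C^{\delta m'}$.

Let $A_1,\dots,A_{16}\subset A'$ be any subspaces of dimension $\alpha m'$, and let $km'$ be the dimension of the kernel of $M$ on $\bigoplus A_i$. For fixed $A_i$, the maps with a kernel of this dimension have codimension $k(\delta-16\alpha+k)m'^2$. The $A_i$ depend on $16\alpha(1-\alpha)m'^2$ parameters. As $M$ is generic,
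$$k(\delta-16\alpha+k)\le16\alpha(1-\alpha).$$
It follows that
$$k\le\psi(\alpha):=s\alpha-3\alpha(1-\alpha).$$
Otherwise the two factors on the left would exceed $4\alpha$ and $5(1-\alpha)$, respectively.

Now put $\phi(i)=\dim\big(T_{l_3}\cap(A'\otimes N_{l_3-i})\big)/m'$, with $N_0=B$, and let $\alpha=\phi(16)-\phi(15)$. These members of the flag were chosen after $T_{l_3}$. So $\phi$ is convex and each $\phi(i)$ is minimal, as in Lemma 4.3.

By minimality of $\phi(15)$, each of the sixteen coordinate projections of $T_{l_3}\cap(A'\otimes N_{l_2})$ has dimension at most $\alpha m'$. Hence $\phi(16)\le\psi(\alpha)$. By convexity,
$$\phi(16)\le r\xi-l_2\alpha=s\xi-l_2(\alpha-\xi).\tag{12}$$
On $[0,1]$ we have $0<\psi'\le s+3$. If $\alpha\le\xi$, then $\phi(16)\le\psi(\xi)$, which implies (11) because $u_{l_2}\le\phi(16)$. If $\alpha>\xi$, then
$$\phi(16)\le\psi(\xi)+(s+3)(\alpha-\xi).$$
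Averaging this inequality and (12), with weights $l_2$ and $s+3$, again gives (11).

**Step 2: bounding $w_1$.** For $j\le l_3$ write $c_j=r(\xi-\eta_j)$. The $\eta_j$ are nonnegative and nonincreasing. By (9) and (11), for $i\le l_2$,
$$u_i\le\xi(r-i)-\frac{3i}{r+3}\,\xi(1-\xi)-ri\sum_{j=i+1}^{l_2}\frac{\eta_j}{j(j-1)}.\tag{13}$$

Put $\omega(j)=j(\theta_j-\rho)=\binom j2+1-\rho j$, so that $\omega(j+1)-\omega(j)=j-\rho$. By the choice of $\nu$,
$$0<\omega(\nu+1)\le\nu-\rho=r-l_1.$$
Lemma 4.4 gives $w_{l_1}\le\varepsilon$ and $w_{l_1-1}\le\omega(\nu+1)+\varepsilon$. Moreover $u_{l_1}\le\xi(r-l_1)$ by (13).

For $\xi,\zeta\in[0,1]$ we have $\min\{\xi,\zeta\}\le\xi\zeta+\xi(1-\xi)$. Taking $\zeta=\omega(\nu+1)/(r-l_1)$ and using (8), we obtain
$$w_{l_1-1}\le\varepsilon+\xi\,\omega(\nu+1)+(r-l_1)\,\xi(1-\xi).\tag{14}$$
Also, by (8),
$$w_1\le w_{l_1-1}+\sum_{i=2}^{l_1-1}u_i.$$

**Step 3: the total.** We have the identities
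$$\omega(\nu+1)+\sum_{i=2}^{l_1-1}(r-i)=\omega(n-1)=(\rho-1)r-(\sigma^2-r^2).$$
Furthermore $\sum_{j=2}^{l_4}\delta_j=\rho-1$, and $c_j\ge r\xi$ for $j\ge l_3$. Put $H=\binom{l_1}2-1$ and
$$\gamma_j=\frac{\binom{\min\{j,l_1\}}2-1}{j(j-1)}\quad(2\le j\le l_2),\qquad\gamma_j=0\quad(j>l_2).$$
Combining (13) and (14) gives
$$\Pi\le\varepsilon-\xi(\sigma^2-r^2)-\Big(\frac{3H}{r+3}-(r-l_1)\Big)\xi(1-\xi)-r\sum_{j=2}^{l_3}(\gamma_j-\delta_j)\eta_j.\tag{15}$$

We check that the three subtracted terms are nonnegative. The first is, since $r<\sigma$. For the second, (10) gives
$$H>0.083n^2,\qquad r+3<0.721n,\qquad r-l_1<0.299n,$$
so that $3H/(r+3)>0.345n>r-l_1$.

For the third, summation by parts shows that it is enough to prove
$$\Gamma_j:=1+\sum_{i=2}^j\gamma_i\ge\rho_j\qquad(j\le l_3).$$
If $j\le l_1$, then $\Gamma_j=\theta_j\ge\rho_j$. If $l_1\le j\le l_2$, then $\Gamma_j=l_1-1-H/j$, which is concave in $j$. For $j\ge l_2$ it is constant. Since $\rho_j=(j+2)/3$ on $[l_1,l_3]$, it remains to check that $\Gamma_{l_2}\ge(l_3+2)/3$. By (10),
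$$\Gamma_{l_2}\ge l_1-1-\frac{l_1^2}{2l_2}>0.27n>\frac{l_3+2}3.$$
Hence (15) gives $\Pi\le\varepsilon$. ∎

### 4.5 Proof of the Lower Bound

We return to real spaces. Fix $\varepsilon>0$. Choose $g$ so divisible that Lemma 4.6 holds, Lemma 4.5 holds for every $l$, and $g_l\ge n^2/\varepsilon$ for every $l$. Real parameter points are Zariski dense, so we may impose these finitely many generic conditions on real members and on all their constituents.

We claim that for such a member $U\in\mathcal F_l(N)$, the space $\bar U=U/(A\otimes N)$ contains a face of $A\otimes(B/N)$ whose codimension in $\bar U$ is at most $8(l-1)\sqrt\varepsilon\,m_l$.

For $l=1$ we have $\bar U=0$. Let $l>1$, and put $\bar Y=Y/(A\otimes N)$. By induction, and by taking preimages and direct sums, $\bar Y$ contains a face of codimension at most $8(l-2)\sqrt\varepsilon\,m_l$. By (5) and Lemma 4.5,
$$\dim I(\bar Y)\le g_ln^2m_{l-1}^2+g_l^2\varepsilon m_{l-1}^2\le2\varepsilon m_l^2.$$
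Lemma 2.2 gives a smaller face $L$ with $I(L)=0$, at a further cost of at most $5\sqrt{2\varepsilon}\,m_l\le8\sqrt\varepsilon\,m_l$ dimensions. Every subspace of $L$ is a face. Thus $\bar U\cap L$ proves the claim.

Finally, take the direct sum of $q\ge n^2/\varepsilon$ generic real members of $\mathcal F_{l_4}$. It has $m=qm_{l_4}$ rows and dimension $rm$. By (5) and Lemma 4.6, its relation space has dimension at most $2\varepsilon m^2$. The claim and one more application of Lemma 2.2 give a face $L$ with
$$I(L)=0,\qquad\dim L\ge(r-8n\sqrt\varepsilon)\,m.$$
The sum of the squares of a basis of $L$ has a unique Gram tensor, of rank $\dim L$.

The integer $q$ may be arbitrarily large while $m_{l_4}$ stays fixed. All other large values of $m$ are reached by adding fewer than $m_{l_4}$ unused rows. Since $\varepsilon$ is arbitrary and $r$ may be taken arbitrarily close to $\sigma$, Theorem 2.1(ii) follows. ∎

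## 5 Conclusions and Open Questions

For each fixed $n\ge250$, the bound $mn$ of [8] can be replaced by the asymptotically exact formula
$$\mathrm{BSR}(m,n)=\sqrt{n(n+1)/2-2}\;m+o(m).$$
The upper half holds for every $n\ge4$. For five columns it lowers the coefficient $11/3$, obtained from [13, 17], to $\sqrt{13}$.

The formula also gives the correct coefficients $1$ and $2$ for $n=2$ and $n=3$. It fails for $n=4$, where the coefficient is $8/3<\sqrt8$ by [17]. For $5\le n\le249$ we have proved only the upper bound, and we have not tried to optimize the threshold $250$. Is $n=4$ the only exception?

Our two error terms are also of different strength. The upper one is logarithmic in $m$, while the lower one is $o(m)$ with no stated rate. Is $\mathrm{BSR}(m,n)-\sigma_nm$ bounded for each large fixed $n$?
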